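# Global Convergence of the Kernel Kullback–Leibler Gradient Flow at the Langevin Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel Kullback–Leibler divergence (KKL) is the quantum relative entropy between kernel covariance operators. Chazal, Korba and Bach (2024) observed that its Wasserstein gradient flow reaches targets that the maximum mean discrepancy (MMD) flow misses, and left its convergence open. We prove global convergence on $\mathbb R^d$ for smooth targets satisfying a log-Sobolev inequality with constant $\lambda$. The kernel is any Matérn kernel whose bandwidth $\sigma$ is fixed below a threshold proportional to $\sqrt\lambda$. For orders $\nu\le1$, which include the Laplace kernel, the flow converges exponentially in the *classical* Kullback–Leibler divergence, at rate $2\lambda(1-O(\sigma/\sqrt\lambda))$. The kernel thus creates no bias, and the rate is almost that of Langevin diffusion. For $\nu<1$ this holds from every initial measure with finite second moment, including a Dirac mass. No uniform rate in this divergence is possible for $\nu>1$, nor for the MMD of any bounded kernel when $d\ge2$. The proofs rest on a strengthened log-Sobolev inequality, in which a quantum Fisher information replaces the classical one.

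## 1 Introduction

Many sampling and generative methods move a distribution $p$ toward a target $q$ along the Wasserstein gradient flow of a divergence. The Kullback–Leibler divergence (KL) sets the benchmark. Its flow is the law of Langevin diffusion, and a log-Sobolev inequality with constant $\lambda$ gives
$$\mathrm{KL}(p_t\|q)\le e^{-2\lambda t}\,\mathrm{KL}(p_0\|q).$$
However, the KL cannot be evaluated on samples. The MMD can, but its flow may stall far from the target (Arbel et al., 2019). One would like a divergence that has a closed form on samples and keeps the guarantee above.

Chazal, Korba and Bach (2024) proposed the KKL of Bach (2022) for this role. They expressed a regularized version and its gradient through Gram matrices, and found in experiments that its flow behaves much better than the MMD flow. They list convergence of the flow as the first question that their work leaves open.

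We answer this question for Matérn kernels of small fixed bandwidth. For the Laplace kernel $e^{-|x-y|/\sigma}$, our main result reads
$$\mathrm{KL}(p_t\|q)\le \exp\!\Big(-2\lambda\big(1-C_0\sigma/\sqrt\lambda\big)t\Big)\,\mathrm{KL}(p_0\|q).$$
The target need not be log-concave, the bandwidth does not depend on $p_0$ or on the desired accuracy, and nothing is assumed along the trajectory.

The advantage over the MMD comes from small scales. With a Matérn kernel of order $\nu$, the squared MMD weights a discrepancy at scale $r\ll\sigma$ by $(r/\sigma)^{2\nu+d}$. The KKL weights it by at least a constant times $(r/\sigma)^{2\nu}$. Removing the discrepancy has transport cost of order $r^2$. So for $\nu\le1$ the KKL acts on all scales, in every dimension.

Section 2 gives the setting. Section 3 presents the functional inequalities, and Section 4 their consequences for the flow. Section 5 discusses earlier work. Complete proofs are in the appendices.

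## 2 The KKL divergence and its gradient flow

**Notations.** We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, and $W_2$ for the Wasserstein distance. Measures are identified with their densities when these exist. For a positive density $p$ and a scalar or vector function $a$, set $\|a\|_p^2=\int|a|^2/p$. The density of $\mathcal N(0,2sI)$ is $\gamma_s$.

**Kernel.** The Matérn kernel of order $\nu>0$ and bandwidth $\sigma$ is
$$k(x,y)=\mathbb E\exp\Big(-\frac{|x-y|^2}{4\sigma^2R}\Big),\qquad R\sim\mathrm{Gamma}(\nu,1).\tag{1}$$
Its Fourier transform is proportional to $(1+\sigma^2|\omega|^2)^{-\nu-d/2}$, and $\nu=1/2$ gives the Laplace kernel. Put $\theta=\sigma^2/4$. Let $\varphi:\mathbb R^d\to\mathcal H$ be a feature map, and let $\Sigma_a=\int\varphi(x)\varphi(x)^*\,da(x)$ for a finite signed measure $a$. We abbreviate
$$F(p)=\mathrm{KKL}(p\|q)=\operatorname{Tr}\Sigma_p(\log\Sigma_p-\log\Sigma_q),\qquad K(p)=\mathrm{KL}(p\|q).$$
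One always has $F\le K$ (Bach, 2022).

**Assumption on the target.** Throughout, $q=e^{-V}$, where $V$ is smooth and each of its derivatives of order at least two is bounded. Moreover, $q$ satisfies the log-Sobolev inequality
$$2\lambda K(p)\le\int|\nabla\log(p/q)|^2\,dp .$$
Any compactly supported law convolved with a Gaussian is an example (Bardet et al., 2018).

Fix $L\ge\lambda$ with $\|\nabla^2V\|_{\rm op}\le L$. Let $N=\lceil\nu+d/2\rceil$, and let $M$ bound the partial derivatives of $V$ of orders $2,\dots,N+2$. Constants $C$ and $C_0$ depend only on $(d,\nu,L,M)$. Constants $c$ may also depend on other fixed data.

**Gradient flow.** The KKL flow is formally the equation $\partial_tp_t=\nabla\cdot(p_t\nabla F'(p_t))$, where $F'$ is the first variation. Since $k$ need not be differentiable, we use the standard definition by minimizing movements (Jordan et al., 1998; Ambrosio et al., 2005). Given $p_0^\tau=p_0\in\mathcal P_2$ and $\tau>0$, let
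$$p^\tau_{l+1}=\operatorname*{argmin}_{p\in\mathcal P_2}\ F(p)+\frac{W_2^2(p,p^\tau_l)}{2\tau}.\tag{2}$$
A *KKL flow* is a curve $(p_t)$ such that $p^\tau_{\lceil t/\tau\rceil}\to p_t$ weakly for every $t$, along some sequence $\tau\to0$. Appendix A.1 shows that $F$ is finite on all of $\mathcal P_2$, that (2) has a unique solution, and that a flow exists from every $p_0$. Every flow satisfies
$$W_2^2(p_t,p_0)\le2tF(p_0).\tag{3}$$

## 3 Log-Sobolev and dissipation inequalities for the KKL

Let $\mathcal G$ be the set of probability densities $p=gq$ such that $\inf g>0$ and $g$ is bounded together with all its derivatives. For $p\in\mathcal G$, put $w=q\nabla g=\nabla p+p\nabla V$. The classical relative Fisher information is $\|w\|_p^2$. We define the *kernel Fisher information* by
$$J(p)=\sum_{i=1}^dQ_p(w_i),\qquad Q_p(a)=\int_0^\infty\operatorname{Tr}\big[\big(\Sigma_a(\Sigma_p+\beta I)^{-1}\big)^2\big]\,d\beta .$$
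Here $Q_p$ is the Kubo–Mori form, and $J(p)\le\|w\|_p^2$ by Lemma 10.

**Log-Sobolev inequalities.** The smaller quantity $J$ still controls the entropy, with almost the same constant.

**Proposition 1.** *Let $p\in\mathcal G$.*

*(a) If $\nu\le1$ and $\sigma\sqrt L\le1/4$, then $2\lambda K(p)\le(1+50\sigma\sqrt L)\,J(p)$.*

*(b) If $\nu<1$, $\sigma\sqrt L\le1/4$ and $0<s\le\theta$, then $K(p)\le e\,(\theta/s)^\nu\big(F(p)+\frac{4s}{1-\nu}J(p)\big)$.*

*(c) For every $\nu>0$ and $\sigma\le1/C$, we have $2\lambda F(p)\le(1+C\sigma)J(p)$.*

The constants in (a) and (b) do not depend on the dimension. The proof is in Appendix B.2.

*Sketch of proof.* By (1), a quantum measurement of $\varphi(x)$ returns $x$ blurred by Gaussian noise of known variance $2\theta R$. Hence $J$ dominates an average of classical Fisher informations over all smoothing scales. De Bruijn's identity writes $K$ as an integral over the same scales. When $\nu\le1$, the law of $R$ has enough mass near zero to control this integral.

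**Dissipation along Langevin diffusion.** Let $P_tp$ be the law at time $t$ of $dX_t=-\nabla V(X_t)dt+\sqrt2\,dB_t$, started from $p$. For $p\in\mathcal G$ its initial velocity is $\nabla\cdot w$. Let $\mathcal D(p)$ be minus the derivative of $F$ in that direction, in the sense of Lemma 10. For the KL, the dissipation equals the Fisher information. For the KKL there is an error term.

**Proposition 2.** *For $\sigma\le1$ and $p\in\mathcal G$, we have $|\mathcal D(p)-J(p)|\le C\sigma\sqrt{J(p)F(p)}$.*

The error is relative rather than additive, which is why the flow has no bias. The constant does not depend on any bound on $p/q$. The proof is in Appendix B.3.

*Sketch of proof.* The KKL is jointly convex and invariant under joint translations. This reduces the error to the Hessian of the KKL in the directions $(p\,\partial_iV,q\,\partial_iV)$. For the KL that Hessian vanishes, because the KL is additive under a partition of unity. We show that splitting $\varphi$ by a smooth partition of unity is a quantum operation up to a factor $1+O(\sigma^2)$, and apply the data-processing inequality.

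Combining the two propositions gives the following.

**Proposition 3.** *There is $C_0=C_0(d,\nu,L,M)$ with the following property. Suppose that*
$$\sigma\le\frac{\sqrt\lambda}{2C_0},\qquad\text{and put}\quad\lambda_\sigma=\lambda\Big(1-\frac{C_0\sigma}{\sqrt\lambda}\Big)\ge\frac\lambda2.\tag{4}$$
*Then $\sigma\sqrt L\le 1/4$, and on $\mathcal G$ we have $\mathcal D\ge J/2$ and $\mathcal D\ge2\lambda_\sigma F$. If $\nu\le1$, then also $\mathcal D\ge2\lambda_\sigma K$. For every $\nu$ and every $p\in\mathcal P_2$,*
$$F(P_tp)\le e^{-2\lambda_\sigma t}F(p).$$

## 4 Convergence of the KKL gradient flow

**Global convergence.** We can now state the main result.

**Theorem 4.** *Assume (4). Every KKL flow $(p_t)$ started from $p_0\in\mathcal P_2$ satisfies the following.*

*(a) For every $\nu>0$ and $t>0$,*
$$\mathrm{KKL}(p_t\|q)\le\frac{\mathrm{KL}(p_0\|q)}{2\lambda_\sigma t}.$$

*(b) For $\nu\le1$ and $t\ge0$,*
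$$\mathrm{KL}(p_t\|q)\le e^{-2\lambda_\sigma t}\,\mathrm{KL}(p_0\|q).$$

*(c) For $\nu<1$ and $t>c_\nu\sigma^2$, where $c_\nu=\frac{8e}{(1-\nu)(1-2^{1-1/\nu})}$,*
$$\mathrm{KL}(p_t\|q)\le4e\cdot e^{-2\lambda_\sigma(t-c_\nu\sigma^2)}\,\mathrm{KKL}(p_0\|q)<\infty .$$

*For every step size $\tau>0$, the scheme (2) satisfies*
$$F(p_l^\tau)\le\frac{(1+L\tau)K(p_0)}{2\lambda_\sigma\tau l},\qquad\text{and, if }\nu\le1,\quad K(p_l^\tau)\le(1+L\tau)\Big(1+\frac{2\lambda_\sigma\tau}{1+L\tau}\Big)^{-l}K(p_0).\tag{5}$$

Part (c) applies to singular initial measures, for which the right-hand sides of (a) and (b) are infinite. The proof is in Appendix B.4.

*Sketch of proof.* Formally, $K$ decreases along the flow of $F$ at the same rate as $F$ decreases along the flow of $K$. Both rates are the inner product of the two Wasserstein gradients, so $\frac d{dt}K(p_t)=-\mathcal D(p_t)$. The flow interchange method of Matthes et al. (2009) turns this into a rigorous inequality for (2), and Proposition 3 then gives (a) and (b). Proposition 1(b) makes the dissipation superlinear in $K$, which brings $K$ down from infinity in time $c_\nu\sigma^2$.

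Part (c) also yields a version of Talagrand's inequality whose right-hand side is finite on discrete measures.

**Corollary 5.** *Assume (4) and $\nu<1$. For every $p\in\mathcal P_2$,*
$$W_2^2(p,q)\le\big(16e/\lambda+4c_\nu\sigma^2\big)\,\mathrm{KKL}(p\|q).$$

**Sharpness and comparison with the MMD.** The range $\nu\le1$ in Theorem 4(b) is exact. In dimension at least two, no MMD with a bounded kernel has the same property.

**Proposition 6.** *Let $\mathcal F$ be one of the following.*

*(a) A functional with $0\le\mathcal F\le c\,\mathrm{MMD}^2(\cdot,q)$ for a bounded continuous kernel, where $d\ge2$.*

*(b) $\mathrm{KKL}(\cdot\|q)$ for a Matérn kernel with $\nu>1$, or for a Gaussian kernel.*

*For every $t>0$ there is $p_0$ with $\frac12\le p_0/q\le\frac32$ such that every $p_t$ with $W_2^2(p_t,p_0)\le2t\mathcal F(p_0)$ satisfies $\mathrm{KL}(p_t\|q)\ge1/40$.*

As in (3), every minimizing movement of $\mathcal F$ meets this condition. Case (a) includes KALE (Glaser et al., 2021) and the de-regularized MMD (Chen et al., 2024) at fixed regularization. The proof, in Appendix B.5, uses rapidly oscillating initial densities.

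**Particles and samples.** The closed-form objective of Chazal et al. (2024) is
$$\mathrm{KKL}_\alpha(p\|\hat q)=\mathrm{KKL}(p\|\alpha p+(1-\alpha)\hat q).$$
Let $\hat p_0$ and $\hat q$ be the empirical measures of the first $n$ and $m$ terms of i.i.d. sequences drawn from $p_0\in\mathcal P_2$ and $q$. Let $\hat p_{l+1}$ minimize $\mathrm{KKL}_\alpha(p\|\hat q)+W_2^2(p,\hat p_l)/(2\tau)$ over measures $p=\frac1n\sum_{i}\delta_{x_i}$. This is the implicit Euler scheme for the particle positions.

**Proposition 7.** *For every $\tau>0$ and $l\ge1$, almost surely,*
$$\limsup_{\alpha\to0}\ \limsup_{n,m\to\infty}\ \sup_{l'\ge l}\ \mathrm{KKL}_\alpha(\hat p_{l'}\|\hat q)\le F(p_l^\tau).$$

Under (4), the right-hand side decays as in (5). The proof is in Appendix B.6.

## 5 Related work

**Flows of mean embeddings.** The guarantee of Arbel et al. (2019) requires a condition along the trajectory. Chen et al. (2024) obtain exponential decay up to an additive term. On the torus, the Coulomb flow converges exponentially to targets bounded away from zero (Boufadène and Vialard, 2025; Chizat et al., 2026), but the Coulomb energy is infinite on discrete measures when $d\ge2$. For smoother Riesz kernels, Chizat et al. (2026) prove local convergence at polynomial rates. On $\mathbb R^d$, Rosenzweig et al. (2026) rule out a rate that is uniform over initial data for energy kernels.

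Closest in method is Lin and Rigollet (2026). They use the entropy as a second Lyapunov function and obtain a global $o(1/t)$ rate for the uniform target on a closed manifold. Their energy is quadratic and its kernel commutes with the Laplacian. Neither property holds here, and Propositions 1 and 2 take their place.

**Other kernel flows.** Carrillo et al. (2024) prove exponential convergence of Stein variational gradient descent for kernels weighted by the target. That method requires the score of $q$, whereas the KKL depends on $q$ only through $\Sigma_q$. Stéphanovitch and Aamari (2026) study fixed-scale obstructions for drifting flows and their acceleration through several scales. Hertrich et al. (2024) describe how Dirac masses spread under nonsmooth kernels, a phenomenon also present in Theorem 4(c).

**Entropy inequalities.** Lemma 8 is a multiscale form of the bounds of Bach (2022). The Kubo–Mori form appears in the quantum de Bruijn identity (König and Smith, 2014) and in matrix-valued log-Sobolev inequalities (Gao et al., 2020). Those results control a quantum entropy, while Proposition 1(a) controls the larger classical one. We run the heat flow on both arguments of the divergence, as in Chen et al. (2022). Our localization lemma is modeled on the IMS formula for Schrödinger operators (Cycon et al., 1987).

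## 6 Conclusion

With a Matérn kernel of small fixed bandwidth, the KKL flow converges to smooth log-Sobolev targets from every initial measure of finite relative entropy. For $\nu\le1$ it almost attains the Langevin guarantee, which no bounded-kernel MMD flow can do when $d\ge2$.

Several questions remain. We have not tracked how $C_0$ depends on $d$, and our positive results cover neither large bandwidths nor the Gaussian kernel. The bounds hold for every minimizing movement, but we have not proved that it is unique. Proposition 7 is asymptotic and assumes that the implicit steps are solved exactly. Rates for explicit descent with finitely many particles are still open.

## A Additional Background

### A.1 Quantum relative entropy

For positive trace-class operators, let $D(A\|B)=\operatorname{Tr}[A\log A-A\log B-A+B]\in[0,\infty]$. We use the following facts (Lindblad, 1975; Ohya and Petz, 1993).

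- $D$ is jointly convex, positively homogeneous, additive over direct sums, and lower semicontinuous in trace norm.
- $D$ does not increase under completely positive maps that do not increase the trace (*data processing*).
- The entropy $-\operatorname{Tr}A\log A$ is lower semicontinuous on operators of unit trace.

For finite positive measures, put $\Phi(p,p')=D(\Sigma_p\|\Sigma_{p'})$, and extend the KL by the same linear terms. Let $S(p)$ be the entropy of $\Sigma_p$. Weak convergence of $p$ implies trace-norm convergence of $\Sigma_p$, since $\varphi$ is bounded and continuous. Hence $\Phi$ and $S$ are weakly lower semicontinuous.

**Lemma 8.** *For all $s>0$,*
$$\mathbb E\,\mathrm{KL}(p*\gamma_{\theta R}\|p'*\gamma_{\theta R})\le\Phi(p,p')\le\mathrm{KL}(p\|p'),\qquad\Phi(p*\gamma_s,p'*\gamma_s)\le\Phi(p,p').$$

*Proof.* The bound by the KL is Jensen's inequality for $D$. So is the last bound, because translations act unitarily on the features.

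For the lower bound, note that $\int\sqrt{\gamma_s(x-z)\gamma_s(y-z)}\,dz=e^{-|x-y|^2/(16s)}$. By (1), we may therefore take as $\varphi(x)$ the function $(r,z)\mapsto\sqrt{\gamma_{\theta r}(x-z)}$ in $L^2(\mathrm{law}(R)\otimes dz)$. For a finite partition $(E_j)$ of the $(r,z)$-space, apply data processing to $A\mapsto(\operatorname{Tr}[\mathbf 1_{E_j}A])_j$. This map sends $\Sigma_p$ to the masses of the sets $E_j$ under the density $(p*\gamma_{\theta r})(z)$. Take the supremum over partitions. ∎

**Lemma 9.** *$F$ and $S$ are finite and $W_2$-continuous on $\mathcal P_2$.*

*Proof.* Let $B=\Sigma_q\preceq I$ and
$$h(x)=-\langle\varphi(x),(\log B)\varphi(x)\rangle=\int_0^\infty\Big(\langle\varphi(x),(B+\beta I)^{-1}\varphi(x)\rangle-\frac1{1+\beta}\Big)d\beta .$$
The integrand is continuous in $x$ and lies in $[0,1/(\beta+\beta^2)]$.

With $\eta=\min(\nu,1)$, formula (1) gives $\|\varphi(x)-\varphi(y)\|^2\le c|x-y|^\eta$. Also $q(x)\ge e^{-c(1+|x|^2)}$. For $f\in\mathcal H$, compare $f(x)=\langle f,\varphi(x)\rangle$ with its average over the ball of radius $r\le1$ around $x$. This gives
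$$|f(x)|^2\le cr^\eta\|f\|^2+cr^{-d}e^{c|x|^2}\langle f,Bf\rangle .$$
Optimizing in $r$,
$$\beta\langle\varphi(x),(B+\beta I)^{-1}\varphi(x)\rangle=\sup_f\frac{\beta|f(x)|^2}{\langle f,Bf\rangle+\beta\|f\|^2}\le\min\Big(1,c\big(\beta e^{c|x|^2}\big)^{\eta/(\eta+d)}\Big).$$
Thus $h$ is continuous and $0\le h\le c(1+|x|^2)$. The nonnegative lower semicontinuous functions $F$ and $S$ have sum $\int h\,dp$, which is finite and $W_2$-continuous. So both are finite and continuous. ∎

With $\bar p=(p+p')/2$, we have $F(p)+F(p')-2F(\bar p)=\Phi(p,\bar p)+\Phi(p',\bar p)$. By Lemma 8, $F$ is strictly convex. Since $W_2$-balls are weakly compact and $W_2^2$ is convex in each argument, (2) has a unique minimizer. Minimality gives
$$W_2^2(p^\tau_{l+1},p^\tau_l)\le2\tau\big(F(p^\tau_l)-F(p^\tau_{l+1})\big).\tag{6}$$
Hence $W_2^2(p^\tau_l,p^\tau_{l'})\le2\tau|l-l'|F(p_0)$. This yields (3), and flows exist by the Arzelà–Ascoli theorem (Ambrosio et al., 2005, Proposition 3.3.1).

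### A.2 Derivatives of the KKL

**Lemma 10.** *Let $p,p'$ be positive integrable densities with $c^{-1}p'\le p\le cp'$. Consider pairs $\xi=(a,b)$ with finite norm $\|a\|_{p'}+\|b\|_{p'}$. On this space there are a continuous linear form $\Phi'$ and a continuous positive semidefinite bilinear form $\Phi''$ with the following properties, where $\Phi''[\xi]=\Phi''[\xi,\xi]$.*

*(i) If $|a|,|b|\le cp'$, then $\Phi((p,p')+t\xi)=\Phi(p,p')+t\Phi'[\xi]+\frac{t^2}2\Phi''[\xi]+o(t^2)$.*

*(ii) $\Phi''[(a,0)]=Q_p(a)\le\|a\|_p^2$.*

*(iii) Let $(p_t,p_t')$ be a $C^1$ curve in $L^1$, with uniform comparability constant and velocities of bounded norm. Then $\Phi(p_t,p'_t)$ is Lipschitz in $t$, with derivative $\Phi'[(\dot p_t,\dot p'_t)]$ almost everywhere.*

*(iv) If $\xi$, $\partial_i\xi$ and $\partial_i(p,p')$ have finite norm, then $\Phi'[\partial_i\xi]=-\Phi''[\xi,\partial_i(p,p')]$.*

*Proof.* Write $A=\Sigma_p$, $B=\Sigma_{p'}$, $A_\beta=A+\beta I$, $B_\beta=B+\beta I$ and $|X|_\beta=\|B_\beta^{-1/2}XB_\beta^{-1/2}\|_{\rm HS}$. The integral formula for the logarithm gives
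$$\Phi(p,p')=\int_0^\infty f_\beta\,d\beta-\operatorname{Tr}A+\operatorname{Tr}B,\qquad f_\beta=\operatorname{Tr}\big[A(B_\beta^{-1}-A_\beta^{-1})\big]=\operatorname{Tr}\big[AB_\beta^{-1}(A-B)A_\beta^{-1}\big].$$
For fixed $\beta$, $f_\beta$ is smooth in trace norm, and $\|\Sigma_a\|_1\le\|a\|_{L^1}$.

Each term of its $j$-th derivative, $j=1,2$, is the trace of a cyclic product in which resolvents alternate with at least two other factors. Of these factors, $j$ are $\Sigma_a$ or $\Sigma_b$, and the rest are $A$ or $B$. We have $A\preceq cB$ and $A_\beta^{-1}\preceq cB_\beta^{-1}$. Sandwich each factor by $B_\beta^{-1/2}$. Bound two of them in Hilbert–Schmidt norm, including all the factors $\Sigma_a,\Sigma_b$, and the others in operator norm. This gives
$$|f_\beta^{(j)}[\xi]|\le c\,|B|_\beta^{2-j}\big(|\Sigma_a|_\beta+|\Sigma_b|_\beta\big)^j.\tag{7}$$

Now $\int|B|_\beta^2\,d\beta=\operatorname{Tr}B$, and $|a|\le cp'$ implies $|\Sigma_a|_\beta\le c|B|_\beta$. In such directions we may differentiate twice under the integral, which proves (i). Using $\int\operatorname{Tr}[AA_\beta^{-1}\Sigma_aA_\beta^{-1}]\,d\beta=\operatorname{Tr}\Sigma_a$, we find
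$$\Phi'[(a,0)]=\int_0^\infty\operatorname{Tr}\big[\Sigma_a(B_\beta^{-1}-A_\beta^{-1})\big]d\beta ,$$
and hence $\Phi''[(a,0)]=Q_p(a)$. Expanding $\Phi(p+ta,p)\le\mathrm{KL}(p+ta\|p)$ gives $Q_p(a)\le\|a\|_p^2$. This bound extends to all $a$ by truncation and Fatou's lemma.

In particular, $\int|\Sigma_a|_\beta^2\,d\beta=Q_{p'}(a)\le\|a\|_{p'}^2$. So (7) is integrable for every $\xi$ of finite norm, and the same integrals define continuous forms $\Phi'$ and $\Phi''$. Positivity follows from joint convexity, and (ii) from density. Property (iii) follows from the chain rule for $f_\beta$, (7) and Fubini's theorem.

Finally, $f_\beta'[\xi]$ is unchanged when $(p,p')$ and $\xi$ are translated together. These functions belong to $W^{1,1}$, so differentiation gives $f'_\beta[\partial_i\xi]+f''_\beta[\xi,\partial_i(p,p')]=0$. Integrating in $\beta$ and using $\int\partial_i\xi=0$ proves (iv). ∎

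Apply Lemma 8 to $(p+ta,p)$, let $t\to0$, and extend by density. For $\|a\|_p<\infty$ we obtain
$$Q_p(a)\ge\mathbb E\,\|a*\gamma_{\theta R}\|^2_{p*\gamma_{\theta R}},\qquad Q_{p*\gamma_s}(a*\gamma_s)\le Q_p(a).\tag{8}$$
By its definition, $Q_p(a)$ is nonincreasing in $p$. By Cauchy–Schwarz, $s\mapsto\|a*\gamma_s\|_{p*\gamma_s}$ is nonincreasing.

### A.3 Langevin and heat flows

The log-Sobolev inequality gives $q$ Gaussian tails. For $|z|\le1$ we have $V(x+z)+V(x-z)\le2V(x)+L$, so $q(x)\le c\int_{|z|\le1}q(x+z)\,dz$. Thus $q$ and all elements of $\mathcal G$ are Schwartz functions. All their derivatives have finite norm $\|\cdot\|_q$. The set $\mathcal G$ is $W_2$-dense, since it contains $(1-\varepsilon)\rho+\varepsilon q$ for every smooth compactly supported probability density $\rho$.

**Langevin flow.** The map $P_t$ is $e^{Lt}$-Lipschitz for $W_2$. By reversibility, $P_t(gq)=g_tq$ with $g_t(x)=\mathbb E[g(X_t)\mid X_0=x]$. The derivatives of $X_t$ in $x$ have deterministic bounds, locally uniformly in $t$. Hence $P_t$ preserves $\mathcal G$, and Lemma 10(iii) gives
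$$F(p)-F(P_sp)=\int_0^s\mathcal D(P_rp)\,dr,\qquad\mathcal D(p)=-\Phi'[(\nabla\cdot w,0)],\qquad p\in\mathcal G.\tag{9}$$

We also use the evolution variational inequality (Ambrosio et al., 2005, Sections 11.1–11.2). For $p,\rho\in\mathcal P_2$ with $K(\rho)<\infty$,
$$\limsup_{s\downarrow0}\frac{W_2^2(P_sp,\rho)-W_2^2(p,\rho)}{2s}\le K(\rho)-K(p)+\frac L2W_2^2(p,\rho).\tag{10}$$

**Heat flow.** Here and in Appendix B.2, for $p\in\mathcal G$ we write
$$p_s=p*\gamma_s,\qquad q_s=q*\gamma_s=e^{-V_s},\qquad w_s=\nabla p_s+p_s\nabla V_s,\qquad I_s=\|w_s\|_{p_s}^2 .$$
The ratio $p_s/q_s$ stays between $\inf g$ and $\sup g$. The norms $\|\cdot\|_{q_s}$ of all derivatives of $p_s$ and $q_s$ are nonincreasing in $s$. In particular $I_s$ is bounded.

The measure $q_s$ satisfies a log-Sobolev inequality with constant $(1/\lambda+2s)^{-1}$ (Chafaï, 2004). Together with de Bruijn's identity, this gives
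$$K(p)=\mathrm{KL}(p_T\|q_T)+\int_0^TI_s\,ds,\qquad2\lambda\,\mathrm{KL}(p_T\|q_T)\le(1+2\lambda T)I_T.\tag{11}$$

**Lemma 11.** *Let $0\le r\le s\le1/(4L)$. Then $\|\nabla^2V_s\|_{\rm op}\le2L$, and the derivatives of $V_s$ of orders $2,\dots,N+2$ are bounded by $C$. Moreover,*
$$w_s=\gamma_{s-r}*w_r-2\int_r^s\gamma_{s-u}*(\nabla^2V_u\,w_u)\,du,\tag{12}$$
$$\sqrt{I_s}\le\|\gamma_{s-r}*w_r\|_{p_s}+4L\int_r^s\sqrt{I_u}\,du.\tag{13}$$

*Proof.* Fix $y$, and let $Z$ have density proportional to $e^{-V(y+z)}\gamma_s(z)$. This law is $L$-strongly log-concave, because $1/(2s)-L\ge L$. We have
$$\nabla^2V_s(y)=\mathbb E\,\nabla^2V(y+Z)-\mathrm{Cov}(\nabla V(y+Z)).$$
By the Poincaré inequality the covariance has norm at most $L$, which gives the first claim.

More generally, a derivative $\partial^\kappa V_s(y)$ equals $\mathbb E\,\partial^\kappa V(y+Z)$ plus a signed sum of joint cumulants of at least two derivatives of $V$. Each of these derivatives has order between $1$ and $|\kappa|-1$, so it is Lipschitz. Gaussian concentration then bounds the cumulants uniformly in $y$ and $s$.

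From $\partial_sp_s=\Delta p_s$ and $\partial_sV_s=\Delta V_s-|\nabla V_s|^2$, direct differentiation gives $\partial_sw_s=\Delta w_s-2\nabla^2V_s\,w_s$. Duhamel's formula is (12), and taking norms gives (13). ∎

## B Proofs

### B.1 Intermediate result: localization

In this subsection $\sigma\le1$. For a smooth function $\chi$, put $[\chi]=\max_{1\le|\kappa|\le N}\|\partial^\kappa\chi\|_\infty$.

**Lemma 12.** *If $\chi$ is bounded and $[\chi]<\infty$, then the kernel $\big(C\sigma^2[\chi]^2+(\chi(x)-\chi(y))^2\big)k(x,y)$ is positive semidefinite.*

*Proof.* Since $[\chi(\sigma\,\cdot)]\le\sigma[\chi]$, rescaling reduces the claim to $\sigma=1$. Put $T_r(x,y)=(\chi(x)-\chi(y))^2e^{-|x-y|^2/(4r)}$, and expand $\partial_x^\kappa\partial_y^{\kappa'}T_r$ for $|\kappa|,|\kappa'|\le N$.

Suppose that $j$ derivatives fall on the first factor and $i\le2N-j$ on the Gaussian. The first factor is then bounded by a sum of terms $C[\chi]^2|x-y|^u$, with $u\in\{0,1,2\}$ and $u\ge2-j$. The resulting product has integral at most $C[\chi]^2r^{(d+u-i)/2}$ in either variable, and $2-2N\le u-i\le2$. By Schur's test,
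$$\|\partial_x^\kappa\partial_y^{\kappa'}T_r\|_{L^2\to L^2}\le C[\chi]^2\big(r^{d/2+1-N}+r^{d/2+1}\big).$$
At $r=R$ this has finite expectation, because $\nu+d/2+1-N>0$.

By the Fourier transform, any Schwartz function $f$ can be written as $\sum_{|\kappa|\le N}\partial^\kappa f_\kappa$, with $f_\kappa$ Schwartz and $\sum\|f_\kappa\|_{L^2}^2\le C\|f\|_{H^{-N}}^2$. Integrating by parts,
$$\Big|\iint\mathbb E\,T_R(x,y)f(x)f(y)\Big|\le C[\chi]^2\|f\|^2_{H^{-N}}\le C[\chi]^2\iint k(x,y)f(x)f(y),$$
where the last step uses $N\ge\nu+d/2$. To conclude, let $f$ approximate a finite combination of Dirac masses. ∎

**Lemma 13.** *Let $(p,p')$ be as in Lemma 10, and let $\psi\in L^2(p')$ be smooth with $[\psi]<\infty$. Then*
$$\Phi''[(\psi p,\psi p')]\le C\sigma^2[\psi]^2\,\Phi(p,p').\tag{14}$$
*If $\psi$ is bounded and $\|a\|_p<\infty$, then*
$$Q_p(\psi a)\le C\big(\|\psi\|_\infty+[\psi]\big)^2Q_p(a).\tag{15}$$

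*Proof.* Let $\chi_+^2+\chi_-^2=1$. The vectors $\zeta(x)=(\chi_+(x)\varphi(x),\chi_-(x)\varphi(x))\in\mathcal H\oplus\mathcal H$ satisfy
$$\langle\zeta(x),\zeta(y)\rangle=k(x,y)\Big(1-\frac12\sum_\pm(\chi_\pm(x)-\chi_\pm(y))^2\Big).$$
By Lemma 12, the map $\varphi(x)\mapsto\zeta(x)$ extends to a linear operator $U$ with $\|U\|^2\le1+\delta$, where $\delta=C\sigma^2([\chi_+]^2+[\chi_-]^2)$. Sending $A$ to the two diagonal blocks of $UAU^*/(1+\delta)$ is completely positive and does not increase the trace. Data processing gives
$$\sum_\pm\Phi(\chi_\pm^2p,\chi_\pm^2p')\le(1+\delta)\,\Phi(p,p').\tag{16}$$

For bounded $\psi$, take $\chi_\pm^2=(1\pm t\psi)/2$. Then $[\chi_\pm]\le|t|[\psi]$ for small $t$. By homogeneity and Lemma 10(i), the left side of (16) equals
$$\Phi(p,p')+\tfrac{t^2}2\Phi''[(\psi p,\psi p')]+o(t^2).$$
This proves (14) for bounded $\psi$. In general, apply it to $\psi_\varepsilon=\varepsilon^{-1}\sin(\varepsilon\psi)$. As $\varepsilon\to0$, we have $\psi_\varepsilon\to\psi$ in $L^2(p')$ and $\limsup[\psi_\varepsilon]\le[\psi]$, so continuity of $\Phi''$ gives (14).

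For (15), we may assume that $\|\psi\|_\infty+[\psi]=1/2$ and, by density, that $|a|\le cp$. Take $\chi_\pm^2=(1\pm\psi)/2$, apply (16) to $(p+ta,p)$, and let $t\to0$. We obtain
$$Q_p(\chi_+^2a)\le Q_{\chi_+^2p}(\chi_+^2a)\le CQ_p(a).$$
Since $\psi a=2\chi_+^2a-a$, the claim follows. ∎

### B.2 Proof of Proposition 1

Write $J,F,K$ for the values at $p$. The function $j(s)=\|\gamma_s*w\|_{p_s}^2$ is nonincreasing, and (8) gives
$$\mathbb E\,j(\theta R)\le J,\qquad\text{hence}\qquad j(s)\le\frac{J}{\mathbb P(\theta R\le s)}.\tag{17}$$
Let $T\le1/(8L)$. The $L^2(0,T)$ norm of (13) with $r=0$ gives $\|\sqrt I\|\le\|\sqrt j\|+4LT\|\sqrt I\|$. Therefore
$$\int_0^TI_s\,ds\le4\int_0^Tj(s)\,ds.\tag{18}$$

**Proof of (a).** For $\nu\le1$, $R$ is stochastically smaller than a standard exponential variable. Hence $\theta^{-1}\int_0^\infty e^{-s/\theta}j(s)\,ds\le J$, and so
$$\int_0^\theta j\le e\theta J,\qquad j(s)\le\frac J{1-e^{-s/\theta}}\le\Big(1+\frac\theta s\Big)J.$$
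Put $\eta=\sigma\sqrt L/2\le1/8$ and $T=\eta/L=\theta/\eta$. Then $\int_0^Tj\le e\theta J+2(T-\theta)J\le3TJ$, and (18) gives $\int_0^TI_s\,ds\le12TJ$. By (13) and Cauchy–Schwarz,
$$\sqrt{I_T}\le\sqrt{(1+\eta)J}+4L\sqrt T\sqrt{12TJ}\le(1+15\eta)\sqrt J .$$
Since $\lambda T\le\eta$, (11) yields
$$2\lambda K\le\big[(1+2\eta)(1+15\eta)^2+24\eta\big]J\le(1+100\eta)J .$$

**Proof of (b).** For $u\le\theta$ we have $\mathbb P(\theta R\le u)\ge e^{-1}(u/\theta)^\nu$, because $\Gamma(\nu+1)\le1$. The function $u\mapsto\mathrm{KL}(p_u\|q_u)$ is nonincreasing, so Lemma 8 gives $\mathrm{KL}(p_s\|q_s)\le e(\theta/s)^\nu F$. By (17) and (18),
$$\int_0^sI_u\,du\le4eJ\int_0^s(\theta/u)^\nu du=e\,(\theta/s)^\nu\frac{4sJ}{1-\nu}.$$
Insert both bounds in the first identity of (11), with $T=s$.

**Proof of (c).** Take $T=\sigma\le1/C$, and let $J_s=\sum_iQ_{p_s}(w_{s,i})\le I_s$. Apply the seminorm $(\sum_iQ_{p_s})^{1/2}$ to (12) with $r=0$. By (8), (15) and Lemma 11,
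$$\sqrt{J_s}\le\sqrt J+C\int_0^s\sqrt{J_u}\,du .$$
Grönwall's lemma gives $J_s\le(1+C\sigma)J$ on $[0,T]$.

Next let $\pi(s)=\mathbb P(\theta R\le s/2)$. A change of variables in the Gamma integral gives $\pi(s)\le2^\nu\pi(s/2)$. Use (13) with $r=s/2$, and the argument for (17) at time $s/2$:
$$\sqrt{I_s}\le\sqrt{J_{s/2}/\pi(s)}+4L\int_{s/2}^s\sqrt{I_u}\,du .$$
The finite number $y=\sup_{s\le T}\sqrt{\pi(s)I_s}$ therefore satisfies $y\le(1+C\sigma)\sqrt J+2^{1+\nu/2}LTy$. Markov's inequality gives $\pi(T)\ge1-\nu\sigma/2$. Hence $I_T\le(1+C\sigma)J$.

Finally, write
$$\partial_i(p_s,q_s)=(w_{s,i},0)-(p_s\partial_iV_s,\;q_s\partial_iV_s).\tag{19}$$
By Lemma 10, (14) and Lemma 8, for almost every $s\le T$,
$$-\frac d{ds}\Phi(p_s,q_s)=\sum_i\Phi''[\partial_i(p_s,q_s)]\le2J_s+C\sigma^2\Phi(p_s,q_s)\le CJ+C\sigma^2F .$$
Thus $F\le\mathrm{KL}(p_T\|q_T)+C\sigma J+C\sigma^3F$. Multiply by $2\lambda\le2L$, then use (11) and the bound on $I_T$. This gives $2\lambda F\le(1+C\sigma)J$. ∎

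### B.3 Proofs of Propositions 2 and 3

By Lemma 10(ii), Lemma 10(iv) and (19) at $s=0$,
$$\mathcal D(p)=\sum_i\Phi''[(w_i,0),\partial_i(p,q)]=J(p)-\sum_i\Phi''\big[(w_i,0),(p\,\partial_iV,q\,\partial_iV)\big].$$
The form $\Phi''$ is positive semidefinite, and $[\partial_iV]\le M$. Cauchy–Schwarz and (14) bound the last sum in absolute value by $C\sigma\sqrt{J(p)F(p)}$. This proves Proposition 2.

Condition (4) implies $\sigma\le\sqrt L/(2C_0)$. For large $C_0$, the bandwidth conditions of Propositions 1 and 2 therefore hold, and Proposition 1(c) gives $F\le J/\lambda$. It follows that
$$\mathcal D\ge(1-C\sigma/\sqrt\lambda)J\ge J/2 .$$
Now apply Proposition 1(c), or 1(a) when $\nu\le1$, and use $\sigma\le\sqrt L\,\sigma/\sqrt\lambda$. After enlarging $C_0$, we get $\mathcal D\ge2\lambda_\sigma F$ and, when $\nu\le1$, $\mathcal D\ge2\lambda_\sigma K$.

The bound on $F(P_tp)$ follows from (9) for $p\in\mathcal G$. It extends to $\mathcal P_2$ by Lemma 9 and density. ∎

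### B.4 Proofs of Theorem 4 and Corollary 5

Write $F_l=F(p_l^\tau)$, $K_l=K(p_l^\tau)$ and $Y_l=K_l+L\tau F_l$. Then $F_l$ is nonincreasing, and $K_l\le Y_l\le(1+L\tau)K_l$.

**Step 1: flow interchange.** Let $G:\mathcal P_2\to[0,\infty]$ be $W_2$-lower semicontinuous, with $G\le\mathcal D$ on $\mathcal G$. By (9), density of $\mathcal G$, Lemma 9 and Fatou's lemma, every $p\in\mathcal P_2$ satisfies $F(p)-F(P_sp)\ge\int_0^sG(P_rp)\,dr$. Hence
$$\liminf_{s\downarrow0}\frac{F(p)-F(P_sp)}s\ge G(p).$$
Using $P_sp^\tau_{l+1}$ as a competitor in (2), we deduce
$$\tau G(p^\tau_{l+1})\le\limsup_{s\downarrow0}\frac{W_2^2(P_sp^\tau_{l+1},p^\tau_l)-W_2^2(p^\tau_{l+1},p^\tau_l)}{2s}.\tag{20}$$
If $K_l<\infty$, then (10) and (6) turn this into
$$Y_{l+1}+\tau G(p^\tau_{l+1})\le Y_l.\tag{21}$$

**Step 2: parts (a) and (b).** We may assume $K_0<\infty$. With $G=2\lambda_\sigma F$, summing (21) gives $2\lambda_\sigma\tau lF_l\le Y_0$. For $\nu\le1$, the choice $G=2\lambda_\sigma K$ gives
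$$\Big(1+\frac{2\lambda_\sigma\tau}{1+L\tau}\Big)Y_{l+1}\le Y_l.\tag{22}$$
This proves (5). Letting $\tau\to0$ proves (a) and (b), since $F$ and $K$ are weakly lower semicontinuous.

**Step 3: part (c).** Now $K_0$ may be infinite. Assume $F_0>0$, since otherwise the flow stays at $q$, and let $\tau\le\min(1,1/L)$.

We first bound $Y_1$. Let $(X_0,Z)$ be an optimal coupling of $(p_1^\tau,p_0)$, and run the Langevin diffusion from $X_0$. Itô's formula gives, for $s\le1$,
$$\frac d{ds}\mathbb E|X_s-Z|^2=2d-2\,\mathbb E\langle\nabla V(X_s),X_s-Z\rangle\le c .$$
By (6), $c$ does not depend on $\tau$. Then (20) with $G=2\lambda_\sigma K$ gives $Y_1\le c/\tau$. In particular, (21) and (22) hold for all $l\ge1$.

By Proposition 1(b) and $\mathcal D\ge J/2$, Step 1 applies for each $s\in(0,\theta]$ to
$$G_s=\frac{1-\nu}{8s}\Big(e^{-1}(s/\theta)^\nu K-F\Big)_+ .$$
Put $b=4eF_0$. Suppose that $l\ge1$ and $Y_{l+1}>2^jb$ for an integer $j\ge0$. Then $K_{l+1}>2^{j+1}eF_0$. Taking $s=2^{-j/\nu}\theta$ in (21) gives
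$$Y_l-Y_{l+1}\ge\tau\,\frac{(1-\nu)\,2^{j/\nu}F_0}{2\sigma^2}.$$
So the number of indices $l\ge1$ with $Y_l\in(2^jb,2^{j+1}b]$ is at most
$$1+\frac{8e\sigma^2}{(1-\nu)\tau}\,2^{-j(1/\nu-1)} .$$
Only $O(\log(1/\tau))$ values of $j$ occur, because $Y_1\le c/\tau$. Summing over them, we find an index $l_0$ with
$$Y_{l_0}\le4eF_0,\qquad\tau l_0\le c_\nu\sigma^2+o(1).$$
Apply (22) from $l_0$ onward and let $\tau\to0$. This proves (c). ∎

**Proof of Corollary 5.** The log-Sobolev inequality implies $W_2^2(\cdot,q)\le2K/\lambda$ (Otto and Villani, 2000). Start a flow at $p$, and use (3) and Theorem 4(c) with $t\downarrow c_\nu\sigma^2$. The triangle inequality gives
$$W_2(p,q)\le\sqrt{2c_\nu\sigma^2F(p)}+\sqrt{8eF(p)/\lambda},$$
and squaring gives the claim. ∎

### B.5 Proof of Proposition 6

For $\omega\in\mathbb R^d$, let $h(x)=\cos(\omega\cdot x+\vartheta)$, with the phase $\vartheta$ chosen so that $\int h\,dq=0$. Put $p^\pm=(1\pm h/2)q$.

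It suffices to show that $|\omega|^2\mathcal F(p^+)\to0$ along a sequence $|\omega|\to\infty$. Indeed, take $p_0=p^+$. The Riemann–Lebesgue lemma gives $\int h\,dp_0\to1/4$, while
$$\Big|\int h\,d(p_t-p_0)\Big|\le|\omega|\sqrt{2t\mathcal F(p_0)}\to0 .$$
Pinsker's inequality then gives $\mathrm{KL}(p_t\|q)\ge1/32-o(1)$.

**Case (a).** We have $\mathrm{MMD}(p^+,q)\le\|\int e^{i\omega\cdot x}\varphi(x)q(x)\,dx\|$. By Plancherel's theorem, the square of the right side is integrable in $\omega$. The function $|\omega|^{-2}$ is not integrable at infinity when $d\ge2$, so the required sequence exists.

**Case (b).** Let $\rho$ be the spectral measure of $k$, and use the features $\varphi(x)=(u\mapsto e^{iu\cdot x})\in L^2(\rho)$. Let $\Pi$ be the projection onto $\{|u|\le|\omega|/4\}$, and put $A_\pm=\Sigma_{p^\pm}$. Then
$$\operatorname{Tr}[(I-\Pi)A_\pm]=\rho(|u|>|\omega|/4)=O(|\omega|^{-2\nu}).$$
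For the Gaussian kernel this holds with any $\nu$.

The operator $\Pi(A_+-A_-)\Pi$ depends only on the Fourier transform of $hq$ on the ball of radius $|\omega|/2$. Cut this transform off smoothly between the radii $|\omega|/2$ and $3|\omega|/4$. Since $q$ is Schwartz, the resulting function has $L^1$ norm smaller than any power of $1/|\omega|$. The same is therefore true of $\|\Pi(A_+-A_-)\Pi\|_1$.

Consider the Bures metric
$$d_B(A,A')=\inf\{\|X-X'\|_{\rm HS}:XX^*=A,\ X'X'^*=A'\}.$$
It satisfies $d_B^2(A,\Pi A\Pi)\le\operatorname{Tr}[(I-\Pi)A]$, and $d_B^2(A,A')\le\|A-A'\|_1$ (Powers and Størmer, 1970). Hence $d_B(A_+,A_-)=O(|\omega|^{-\nu})$. In other words, $A_\pm$ are partial traces of pure states whose unit vectors are at distance $O(|\omega|^{-\nu})$. The equal mixture of these two states has rank at most two, and its smaller eigenvalue is $O(|\omega|^{-2\nu})$.

Since $\Sigma_q=(A_++A_-)/2$, data processing bounds $\frac12(\mathcal F(p^+)+\mathcal F(p^-))$ by the entropy of this mixture, as in Roga et al. (2010). Thus
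$$\mathcal F(p^+)=O(|\omega|^{-2\nu}\log|\omega|)=o(|\omega|^{-2}).\qquad∎$$

### B.6 Proof of Proposition 7

Almost surely, $\hat p_0\to p_0$ and $\hat q\to q$ in $W_2$. The objective decreases along the iterations, so it suffices to treat $l'=l$.

For $p,p'\in\mathcal P_2$ and $\bar p=\alpha p+(1-\alpha)p'$, we have
$$\alpha\Phi(p,\bar p)+(1-\alpha)\Phi(p',\bar p)=S(\bar p)-\alpha S(p)-(1-\alpha)S(p').$$
The right side is $W_2$-continuous by Lemma 9, and both terms on the left are lower semicontinuous. Hence $\mathrm{KKL}_\alpha$ is jointly $W_2$-continuous for fixed $\alpha$. By convexity, $\mathrm{KKL}_\alpha(p\|q)\le F(p)$.

For $1\le i\le l$, choose uniform $n$-point measures $\rho_i^n\to p_i^\tau$ in $W_2$. Take a sequence $(\alpha_j,n_j,m_j)\to(0,\infty,\infty)$ that realizes the iterated upper limit, and write $E_j=\mathrm{KKL}_{\alpha_j}(\cdot\|\hat q)$. By the previous paragraph, we can choose $n_j$ and $m_j$ so large that
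$$\limsup_jE_j(\rho_i^{n_j})\le F(p_i^\tau),\qquad1\le i\le l.$$

Suppose inductively that $\hat p_{i-1}\to p^\tau_{i-1}$ in $W_2$. Comparison with $\rho_i^{n_j}$ gives
$$\limsup_j\Big(E_j(\hat p_i)+\frac{W_2^2(\hat p_i,\hat p_{i-1})}{2\tau}\Big)\le F(p_i^\tau)+\frac{W_2^2(p_i^\tau,p_{i-1}^\tau)}{2\tau}.$$
So the measures $\hat p_i$ are tight. Since $\alpha_j\hat p_i+(1-\alpha_j)\hat q\to q$ weakly, lower semicontinuity of $\Phi$ and $W_2$ shows that every weak limit of $\hat p_i$ solves (2). The limit is therefore $p_i^\tau$, and each of the two terms converges to its counterpart.

Convergence of the transport costs makes $|x-y|^2$ uniformly integrable under optimal couplings of $(\hat p_i,\hat p_{i-1})$. By the induction hypothesis $|y|^2$ is uniformly integrable, hence so is $|x|^2$. Thus $\hat p_i\to p_i^\tau$ in $W_2$, which closes the induction. At $i=l$ we obtain $E_j(\hat p_l)\to F(p_l^\tau)$. ∎
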